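\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathrm{E}\,}
\newcommand{\Med}{\mathrm{Med}\,}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ov}{\overline}
\newcommand{\un}{\underline}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]
\newtheorem{dfn}{Definition}[section]

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\LARGE\bf Order medians, the normal mean and Bernstein's problem}

\bigskip

\parbox{25cc}{{\bf Abstract. }{\small
Baljozovi\'c and Merkle attached a multivariate median to every sufficiently
regular partial order on $\R^d$. Any continuous system of coordinates gives
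such an order. We ask when the resulting median of the normal distribution
$N(\theta,I)$ is $\theta$, for every $\theta$. The answer depends on the
dimension. For $d\le7$ this happens only for the orders of linear coordinate
systems, while for every $d\ge9$ it also happens for a real analytic
curvilinear system. Among orders that increase along some direction,
linearity is forced if and only if $d\le8$. The proofs consist of a Bernstein
theorem, and a counterexample in the spirit of Bombieri, De Giorgi and
Giusti, for the equation $u(\theta)=\Med u(\theta+Z)$ with $Z$ standard
normal. As an application we discuss equality in Jensen's inequality for
medians.}}
\end{center}

\section{Introduction.}

On the real line, a median does not depend on the scale in which the data
are recorded. If $u$ is continuous and strictly monotone, then
$\Med u(X)=u(\Med X)$. In particular, for a standard normal $Z$,
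\begin{equation}\label{M}
u(\theta)=\Med u(\theta+Z)\qquad\mbox{for every }\theta .
\end{equation}
So the median finds the normal mean on every scale.

In $\R^d$, Baljozovi\'c and Merkle \cite{BM} (see also \cite{Me}) define the
median with respect to a partial order as the intersection of all intervals
of probability greater than $1/2$. Their assumptions on the order are
preserved by homeomorphisms, so their theorem provides a median of depth at
least $1/2$ for every curvilinear system of coordinates. A basic requirement
on a notion of center is that it should find the center of a symmetric
distribution \cite{ZS}. We impose only a small part of that requirement:
\emph{which of these medians find the mean of $N(\theta,I)$?}

This amounts to solving (\ref{M}) in $\R^d$. We show that for $d\le7$ a
continuous solution which is not constant on any open set must be a monotone
function of one linear form. For $d=8$ the same holds for solutions that are
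monotone in some direction. For $d\ge9$ we construct a real analytic
solution whose level sets are curved entire graphs. These are the dimensions
of Bernstein's problem for minimal surfaces \cite{Si,BDG}.

Recent work on medians of this kind varies the orientation of linear
coordinates \cite{BG}, or replaces boxes by translates of another convex
body \cite{MN}. The results closest to ours come from analysis. The level
sets of a solution of (\ref{M}) are fixed points of the
Merriman--Bence--Osher scheme \cite{MBO}, which tends to motion by mean
curvature as the variance tends to zero \cite{Ev}. Median value properties
on all small spheres are studied in \cite{RV}. In (\ref{M}) the variance is
fixed, and the level sets are \emph{nonlocal} minimal surfaces for the
Gaussian kernel. For a wide class of kernels, Cinti, Serra and Valdinoci
\cite{CSV} proved that stable surfaces of this kind in the plane are lines.
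Flatness up to dimension $7$, and $8$ for graphs, is known for fractional
kernels of order close to one \cite{CV,FV} and for the Allen--Cahn equation
\cite{Sa}. The latter has a counterexample in dimension $9$ \cite{DKW}. The
Gaussian kernel is neither singular nor homogeneous, and we know of no
earlier result for it that gives either flatness up to these dimensions or a
curved entire graph.

Our proof of flatness follows the plan of Savin \cite{Sa}. It uses the
calibration of Cabr\'e \cite{Ca} and Pagliari \cite{Pa}, a passage to
ordinary perimeter as in \cite{AB,EO}, and the sliding method as in
\cite{BHM}. In place of a Harnack inequality we use the two-point argument
of Ishii and Lions \cite{IL} with reflection coupling \cite{LR}. The
counterexample uses modifications of the barriers of \cite{BDG}, a
comparison principle for odd functions in the manner of \cite{FS}, and a
normalization suggested by \cite{JM}. All proofs are in the Appendix. The
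only deep result that we use without proof is the classical theory of sets
of least perimeter.

{\em Notations.} Throughout, $d\ge2$. We write $Z$ for a standard normal
vector, $\gamma$ for its density, and $\gamma_x(A)=\Prob(x+Z\in A)$. Further,
$N$ is a standard normal variable independent of $Z$, and
$G(t)=\Prob(N\le t)-\frac12$. The closed ball with center $x$ and radius $R$
is $B_R(x)$, and $B_R=B_R(0)$. Positive constants $C$ (large) and $b$
(small) may change from line to line.

\section{Medians in curvilinear coordinates.}

The conditions (I1)--(I3) of \cite{BM} ask that intervals be closed, and
compact when the endpoints are finite; that every ball lie in an interval
with finite endpoints; and that sets bounded above or below have a supremum
or an infimum, respectively. Under these conditions the set
\[
\{\Med X\}_\preceq=\bigcap\{J \;|\; J\mbox{ is an interval, }
\Prob(X\in J)>1/2\}
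\]
is a non-empty compact interval \cite[Theorem 2.1]{BM}.

\begin{dfn}
A \emph{coordinate order} is an order of the form
\[
x\preceq y\iff u_i(x)\le u_i(y),\quad i=1,\dots,d,
\]
where $(u_1,\dots,u_d)$ is a homeomorphism of $\R^d$ onto itself. It is
\emph{linear} if the $u_i$ can be chosen to be linear forms. It has an
\emph{ascending direction} $e\ne0$ if $x\preceq x+te$ for all $x$ and all
$t\ge0$. It is \emph{consistent} if
$\{\Med(\theta+Z)\}_\preceq=\{\theta\}$ for every $\theta\in\R^d$.
\end{dfn}

Coordinate orders satisfy (I1)--(I3). The linear ones are the orders given
by simplicial cones, and they all have ascending directions. No other cone
orders need to be considered: although \cite[Example 2.1]{BM} is stated for
general closed pointed cones, Yudin's theorem shows that (I2) and (I3) hold
only for simplicial ones (see \cite{AT}).

By \cite[Theorem 2.2]{BM}, applied to $(u_1(X),\dots,u_d(X))$, a point $m$
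is a median of $X$ for a coordinate order if and only if each $u_i(m)$ is a
median of $u_i(X)$. For $X=\theta+Z$ the support of $u_i(X)$ is an interval,
so its median is unique. This gives the following criterion.

\begin{lem}\label{crit}
A coordinate order is consistent if and only if each of its coordinates
$u_i$ satisfies (\ref{M}).
\end{lem}

Uniqueness also implies that the medians of a growing sample from
$N(\theta,I)$ converge almost surely to the median of the distribution. So
consistency has its usual statistical meaning. By a linear change of
variables, $I$ can be replaced everywhere by any fixed nonsingular
covariance matrix.

\begin{exm}
$1^\circ$ Linear orders are consistent, by symmetry.

$2^\circ$ In $\R^2$, take $u_1=x_1$ and $u_2=x_2-x_1^2$. Since
$\Prob(Z_2<Z_1^2)>1/2$, the median of $N(0,I)$ lies strictly below the
origin.

$3^\circ$ The analogue of (\ref{M}) for expectations is satisfied by every
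harmonic polynomial. Thus averaging in the coordinates
$x_1,\ x_2,\ x_3-x_1x_2$ finds the normal mean in $\R^3$. We shall see that
taking medians in these coordinates does not.
\end{exm}

\section{Low dimensions.}

Equation (\ref{M}) says that $u(X)$ is a median-unbiased estimator of
$u(\theta)$ when $X$ has the distribution $N(\theta,I)$. In low dimensions
there are only the obvious estimators of this kind.

\begin{thm}\label{rigid}
Let $u:\R^d\to\R$ be a continuous solution of (\ref{M}) which is not
constant on any non-empty open set. Suppose that $d\le7$, or that $d=8$ and
$u$ is non-decreasing in some direction. Then
$u(x)=\phi(\langle a,x\rangle)$ for a unit vector $a$ and a strictly
increasing function $\phi$.
\end{thm}

No smoothness or growth of $u$ is assumed. The theorem applies to each
coordinate of a homeomorphism, and the resulting vectors $a$ are linearly
independent by injectivity. With Lemma \ref{crit} we obtain:

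\begin{cor}\label{low}
For $d\le7$, a coordinate order on $\R^d$ is consistent if and only if it is
linear. For $d=8$ the same is true of coordinate orders with an ascending
direction.
\end{cor}

\begin{exm}
The sets $A=\{u>t\}$ in Theorem \ref{rigid} satisfy
$A=\{x\;|\;\gamma_x(A)>1/2\}$. This property of a single set does not make
it a halfspace, even in the plane. For $A=\{x_1x_2>0\}$ we have
$\gamma_x(A)=\frac12+2G(x_1)G(x_2)$. The proof therefore has to use the
whole family of level sets.
\end{exm}

\section{Dimension nine.}

\begin{thm}\label{graph}
There is a real analytic function $F:\R^8\to\R$, which is not affine, such
that $|F(x)|\le C(1+|x|^3)$ and
\begin{equation}\label{eqF}
\E G\bigl(F(x+Z)-F(x)\bigr)=0\qquad\mbox{for every }x\in\R^8 .
\end{equation}
For $x=(x^1,x^2)\in\R^4\times\R^4$, the value $F(x)$ depends only on $|x^1|$
and $|x^2|$, and it changes sign when they are interchanged.
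\end{thm}

\begin{exm}\label{nine}
For $d\ge9$ put
\[
u_9(x)=x_9-F(x_1,\dots,x_8),\qquad u_i(x)=x_i\quad(i\ne9).
\]
These are the coordinates of a volume preserving analytic diffeomorphism of
$\R^d$. By (\ref{eqF}), $\Prob(u_9(\theta+Z)\le u_9(\theta))=1/2$ for all
$\theta$, so the corresponding order is consistent. The ninth basis vector
is an ascending direction. The order is not invariant under translations,
for otherwise $F(x+z)-F(x)$ would be independent of $x$ for every $z$ in the
positive orthant, and $F$ would be affine. Hence it is not linear.
\end{exm}

Corollary \ref{low} and Example \ref{nine} together give the exact
threshold.

\begin{thm}\label{main}
There exists a consistent, non-linear coordinate order on $\R^d$ with an
ascending direction if and only if $d\ge9$.
\end{thm}

Without the ascending direction, the only undecided dimension is $d=8$. We
do not treat orders that satisfy (I1)--(I3) but are not given by
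coordinates.

\section{Equality in Jensen's inequality.}

The halfspace center of $X=\theta+Z$ is $\theta$, and its depth is $1/2$. So
Jensen's inequality of \cite[Theorem 7.2]{BM} gives
\begin{equation}\label{jensen}
f(\theta)\le\Med f(\theta+Z)
\end{equation}
for continuous quasi-convex $f$. Equality holds if both $f$ and $-f$ are
quasi-convex. Whether it can hold for another reason depends on the
dimension.

\begin{cor}
Consider continuous functions $f$ on $\R^d$ which are not constant on any
non-empty open set. For $d\le7$, equality holds in (\ref{jensen}) for every
$\theta$ if and only if both $f$ and $-f$ are quasi-convex. For $d\ge9$
there is a real analytic $f$ with equality for every $\theta$, such that
neither $f$ nor $-f$ is quasi-convex.
\end{cor}

The first part follows from Theorem \ref{rigid}. For the second, take
$f=u_9$ from Example \ref{nine}. If $f$ or $-f$ were quasi-convex, $F$ would
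be concave or convex. By its antisymmetry it would be both, and hence
affine.

\appendix
\section{APPENDIX: PROOFS AND AUXILIARY RESULTS}

Until the end of the proof of Theorem \ref{rigid}, $u$ satisfies its
assumptions. We fix a value $t$ of $u$ and put
\[
E^+=\{u\ge t\},\qquad E^-=\{u\le t\},\qquad \Sigma=E^+\cap E^-,\qquad
\chi=1_{E^+}.
\]

\begin{lem}\label{balance}
All level sets of $u$ have Lebesgue measure zero. For every $x$ we have
$\gamma_x(u>u(x))=\gamma_x(u<u(x))=1/2$, and $\gamma_x(E^+)-1/2$ has the
same sign as $u(x)-t$.
\end{lem}

\begin{proof}
Let $s$ be a value of $u$ and $w(x)=\gamma_x(u>s)-1/2$. By (\ref{M}),
$w\le0$ on $\{u\le s\}$. If $u(x)>s$, then $\{s<u<u(x)\}$ is open and
non-empty, so $w(x)>0$. Hence the boundary of $\{u>s\}$ is empty or lies in
the zero set of a non-zero real analytic function. In both cases it is a
null set. The same holds for $\{u<s\}$. These two boundaries cover
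$\{u=s\}$, which has no interior. The remaining claims now follow from
(\ref{M}).
\end{proof}

Put $\zeta(x,y)=\mathrm{sign}(u(y)-u(x))$ and
$j(x)=\E|\chi(x+Z)-\chi(x)|$. The function $\zeta$ is antisymmetric, and
$\E\zeta(x,x+Z)=0$. Therefore, for every integrable $\eta$,
\begin{equation}\label{div}
\int\E\bigl\{\zeta(x,x+Z)\,[\eta(x+Z)-\eta(x)]\bigr\}\,dx=0 .
\end{equation}
Apply this to $\chi\eta$, whose increment from $x$ to $y$ is
$\eta(x)[\chi(y)-\chi(x)]+\chi(y)[\eta(y)-\eta(x)]$. We have
$\zeta(x,y)[\chi(y)-\chi(x)]=|\chi(y)-\chi(x)|$. Interchanging $x$ and $y$
in the second term, we get
\begin{equation}\label{calib}
\int\eta j=-\int\chi(x)\,\E\bigl\{\zeta(x,x+Z)\,[\eta(x+Z)-\eta(x)]\bigr\}\,dx .
\end{equation}

Fix a smooth, compactly supported probability density which is positive on a
ball $B_L$ with $\gamma_0(B_L)\ge3/4$. Let $g$ be its convolution with
$\chi$. Then
\begin{equation}\label{moll}
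|\nabla g|\le Cj,\qquad |g-\chi|\le Cj,\qquad g\ge b\ \mbox{ on }E^+ .
\end{equation}
The last inequality holds since $\gamma_x(E^+\cap B_L(x))\ge1/4$ for
$x\in E^+$.

\begin{lem}\label{dens}
There is $\delta>0$ such that, for either sign, every $x_0\in E^\pm$ and
every $r\ge1$,
\[
\int_{E^\pm}e^{-|x-x_0|/r}\,dx\ge\delta r^d .
\]
\end{lem}

\begin{proof}
We may take the plus sign and $x_0=0$. Denote the integral by $V(r)$, and let
$\eta=e^{-|x|/r}$. Since $|\eta(x+z)-\eta(x)|\le\eta(x)|z|e^{|z|}/r$,
(\ref{calib}) gives $\int\eta j\le CV(r)/r$. Put $\lambda=(d-1)/d$. By
(\ref{moll}) and Sobolev's inequality,
\[
b\,V(\lambda r)^\lambda\le\|g\eta\|_{1/\lambda}
\le C\int|\nabla(g\eta)|\le CV(r)/r .
\]
So $m(r)=V(r)/r^d$ satisfies $m(\lambda r)\le Cm(r)^{1/\lambda}$ for
$r\ge1$. Also $m\ge b$ on $[\lambda,1]$, because
$\gamma_0(E^+\cap B_L)\ge1/4$. Choose $\delta<b$ with
$C\delta^{1/\lambda}\le\delta$. If $m(r)\le\delta$ for some $r\ge1$,
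iteration gives $m\le\delta$ at a point of $[\lambda,1]$, a contradiction.
\end{proof}

We need the following classical fact.

\medskip\noindent{\bf (S)} {\em Let $A\subset\R^d$ have least perimeter with
respect to all bounded perturbations. Suppose that $d\le7$, or that $d=8$
and $1_A$ is non-decreasing in a direction $e$. Then, up to a null set, $A$
is empty, the whole space, or a halfspace.}

\medskip\noindent
For $d\le7$ this is the theorem of Simons \cite{Si}; see \cite{Gi}. For
$d=8$ it is De Giorgi's extension, and we recall the argument. A tangent cone
at infinity of a non-trivial $A$ is minimizing and monotone, and it is smooth
away from the vertex \cite{Gi}. Its link is a closed minimal hypersurface of
the sphere, hence connected. On the link, the $e$-component of the inner
normal is non-negative and solves Jacobi's equation
$\Delta\phi+|\mathrm{II}|^2\phi=0$, so it is constant. Either
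$\mathrm{II}=0$, or the cone is invariant along $e$ and so is smooth at the
vertex too. In both cases the cone is a halfspace, and so is $A$, by the
monotonicity formula.

For $x\in\Sigma$, let $h(x,R)$ be the least $h\ge0$ for which there is a
unit vector $\nu$ with
\begin{equation}\label{flat}
\begin{split}
E^+\cap B_R(x)&\subset\{y\;|\;\langle y-x,\nu\rangle\ge-h\},\\
E^-\cap B_R(x)&\subset\{y\;|\;\langle y-x,\nu\rangle\le h\}.
\end{split}
\end{equation}

\begin{lem}\label{blow}
As $R\to\infty$, $h(x,R)/R\to0$ uniformly in $x\in\Sigma$.
\end{lem}

\begin{proof}
Let $x_n\in\Sigma$ and $R_n\to\infty$. It suffices to prove that
$h(x_n,R_n)/R_n\to0$ along a subsequence. Put $c_0=\E|N|$ and
$\xi(x)=c_0^{-1}\E[\zeta(x,x+Z)Z]$, so that $|\xi|\le1$. Let
$\chi_n,g_n,\xi_n,j_n$ be the functions $\chi,g,\xi,R_nj$ evaluated at
$x_n+R_nx$. For smooth $\eta$ with compact support, Taylor's formula in
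(\ref{div}) and (\ref{calib}) gives
\begin{equation}\label{resc}
\int\langle\xi_n,\nabla\eta\rangle=O(R_n^{-1}),\qquad
\int\eta j_n=-c_0\int\chi_n\langle\xi_n,\nabla\eta\rangle+O(R_n^{-1}).
\end{equation}
Thus $j_n$ is locally bounded in $L^1$. By (\ref{moll}),
$|\nabla g_n|\le Cj_n$ and $|g_n-\chi_n|\le Cj_n/R_n$. So along a
subsequence $\chi_n\to1_A$ in $L^1_{\rm loc}$, where $A$ has locally finite
perimeter. Also $\xi_n$ converges weakly$^*$ to a field $\xi_\infty$ with
$|\xi_\infty|\le1$ and $\mathrm{div}\,\xi_\infty=0$.

For each $z$, the functions $R_n[\chi_n(x+z/R_n)-\chi_n(x)]$ converge as
distributions to $\langle z,D1_A\rangle$. Lower semicontinuity of total
variation and Fatou's lemma give
$\liminf\int\eta j_n\ge c_0\int\eta\,|D1_A|$ for $\eta\ge0$. Let $A'$ have
locally finite perimeter and agree with $A$ outside a ball, and take
$\eta=1$ on a larger ball. By (\ref{resc}),
\[
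\int\eta\,|D1_A|\le-\int1_A\langle\xi_\infty,\nabla\eta\rangle
=-\int1_{A'}\langle\xi_\infty,\nabla\eta\rangle\le\int\eta\,|D1_{A'}| .
\]
The last step follows by smoothing $1_{A'}$ and integrating by parts. So $A$
has least perimeter. It inherits any monotonicity of $u$, and (S) applies.

If $y_n\to y$ and $x_n+R_ny_n\in E^+$, Lemma \ref{dens} gives in the limit
$\int_Ae^{-|x-y|/r}dx\ge\delta r^d$ for all $r>0$. Letting $r\to0$, we see
that $y$ is in the closure of $A$. The same holds for $E^-$ and the
complement of $A$. Taking $y_n=0$ shows that $A$ is a halfspace with $0$ on
its boundary. Taking arbitrary $y_n\in B_1$ then proves the claim.
\end{proof}

We write $x=(x',x_d)$ and $Z=(Z',Z_d)$. The next lemma replaces the
linearization of a differential equation. By symmetry, it has a counterpart
for $E^+$ with the inequalities reversed.

\begin{lem}\label{lin}
Let $x\in E^-$ and $p\in\R^{d-1}$, and let $a$ be a Borel function on
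$\R^{d-1}$ with $|a(z)|\le\kappa|z|^2$. Suppose that
$z_d\le\langle p,z'\rangle+a(z')$ whenever $x+z\in E^-$ and $|z|\le L$. Then
\[
\E a(Z')\ge-C\kappa(|p|^2+\kappa^2)-Ce^{-L^2/4}.
\]
\end{lem}

\begin{proof}
Since $\gamma_x(E^-)\ge1/2$, we have
$\E G(\langle p,Z'\rangle+a(Z'))\ge-\Prob(|Z|>L)$. Now use
$\E G(\langle p,Z'\rangle)=0$ and
$|G(s+a)-G(s)-G'(0)a|\le C|a|(s^2+a^2)$.
\end{proof}

\begin{lem}\label{improve}
Suppose that $0\in\Sigma$. There are $\eta,\eps\in(0,1)$ and $H>0$ such that
$h(0,R)\le h$ and $H\le h\le\eps R$ imply $h(0,\eta R)\le\eta h/2$.
\end{lem}

\begin{proof}
The number $\eta=\eta(d)$ will be chosen at the end. Suppose that the
implication fails along a sequence with $h\to\infty$ and $h/R\to0$; we omit
the index. For each term, rotate so that (\ref{flat}) holds at $0$ with
$\nu=e_d$. For $|x'|\le R/2$ put
\[
\ov f(x')=\max\{x_d\;|\;x\in E^-\cap B_R\},\qquad
\un f(x')=\min\{x_d\;|\;x\in E^+\cap B_R\}.
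\]
These functions are upper and lower semicontinuous, respectively. Their
graphs lie in $\Sigma$, and $-h\le\un f\le\ov f\le h$. Let $K=1600d$ and
$\psi(s)=Kh\sqrt{(s+h)/R}$. We claim that
\begin{equation}\label{holder}
\ov f(x')-\un f(y')\le\psi(|x'-y'|)+o(h)\qquad
\mbox{uniformly for }|x'|,|y'|\le R/4 .
\end{equation}

If not, then along a subsequence there are $\delta>0$ and points
$|x_0'|\le R/4$ such that the maximum of
\[
\ov f(x')-\un f(y')-\psi(|x'-y'|)-\beta|x'-x_0'|^2,\qquad\beta=200h/R^2,
\]
over $|x'|,|y'|\le R/2$ exceeds $\delta h$. Let it be attained at $x',y'$.
Put $x=(x',\ov f(x'))$, $y=(y',\un f(y'))$ and $s=|x'-y'|$. Both subtracted
terms are at most $2h$. Hence $|x'-x_0'|\le R/10$ and $s\le R/10$, so that
$|x'|,|y'|\le9R/20$. Also $\psi'\le K\sqrt{h/R}=o(1)$ and $\beta R=o(1)$.
Passing to a subsequence, we have one of two cases.

{\em Case $s\le h$.} Here $y\in B_{3h}(x)$. By maximality,
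$\ov f(x'+z)\le\ov f(x')+o(1)|z|$, so $E^-\cap B_{3h}(x)$ lies below the
height $x_d+o(h)$. By Lemma \ref{blow}, (\ref{flat}) holds in $B_{3h}(x)$
with some $\nu$ and with width $o(h)$. Thus $E^-$ contains the half of this
ball opposite to $\nu$, except for a layer of width $o(h)$. This forces
$\nu\to e_d$. Since $y\in E^+$, we get $x_d-y_d\le o(h)$, contrary to
$x_d-y_d>\delta h$.

{\em Case $s>h$.} Put $\kappa=\psi'(s)/s$ and $\omega=(x'-y')/s$. Then
\[
\kappa\to0,\qquad\kappa\ge\frac{Kh}{2R^2}=4d\beta,\qquad
\psi''(s)=-\frac{\psi'(s)}{2(s+h)}\le-\frac\kappa4 .
\]
Let $q=\psi'(s)\omega$ and $p=q+2\beta(x'-x_0')$; both tend to zero. Define
\[
Q(z)=\psi(|s\omega+z|)-\psi(s)-\langle q,z\rangle .
\]
We have $|Q(z)|\le C\kappa|z|^2$ for all $z$. For $|z|\le s/2$ this is
Taylor's formula. For $|z|>s/2$ it follows from
$|\psi(s')-\psi(s)|\le2\psi'(s)|s'-s|$, which holds for all $s'\ge0$.

For $|z|\le L=R/20$ put
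\[
a_1(z)=\ov f(x'+z)-\ov f(x')-\langle p,z\rangle,\qquad
a_2(z)=\un f(y'+z)-\un f(y')-\langle q,z\rangle .
\]
Maximality gives $a_1(z)-a_2(\tilde z)\le Q(z-\tilde z)+\beta|z|^2$. Let
$Tz=z-2\langle z,\omega\rangle\omega$. Taking in turn $\tilde z=0$, $z=0$
and $\tilde z=Tz$, we find a constant $C_1$ such that
$a_1\le C_1\kappa|z|^2$, $a_2\ge-C_1\kappa|z|^2$ and
\begin{equation}\label{couple}
a_1(z)-a_2(Tz)\le Q(z-Tz)+\beta|z|^2,
\end{equation}
where the right side is at least $-C_1\kappa|z|^2$. Replace $a_1$ by
$\max(a_1,-2C_1\kappa|z|^2)$ and $a_2$ by $\min(a_2,2C_1\kappa|z|^2)$. For
$|z|>L$ define them to be $-2C_1\kappa|z|^2$ and $2C_1\kappa|z|^2$. Wherever
one of the new values is used, the left side of (\ref{couple}) is at most
$-C_1\kappa|z|^2$. So (\ref{couple}) now holds for all $z$.

Since $\kappa\ge R^{-2}$, we have $e^{-L^2/4}=o(\kappa)$. Lemma \ref{lin} at
$x$ and its counterpart at $y$ give $\E a_1(Z')\ge-o(\kappa)$ and
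$\E a_2(TZ')=\E a_2(Z')\le o(\kappa)$. On the other hand $s\to\infty$, and
dominated convergence gives
\[
\E Q(Z'-TZ')=\E Q(2N\omega)=2\psi''(s)+o(\kappa).
\]
Taking expectations in (\ref{couple}), we obtain
$0\le-\kappa/2+\kappa/4+o(\kappa)$. This contradiction proves
(\ref{holder}).

By (\ref{holder}) and the Arzel\`a--Ascoli argument, along a subsequence
both $\ov f(R\,\cdot)/h$ and $\un f(R\,\cdot)/h$ converge uniformly on the
ball of radius $1/4$ to one continuous function $f$, with $|f|\le1$ and
$f(0)=0$. Let a quadratic polynomial $\Pi$ touch $f$ strictly from above at
an interior point. Then a vertical translate of $h\Pi(\cdot/R)$ touches
$\ov f$ from above, on a ball of radius $bR$ about the point of contact.
Lemma \ref{lin}, with $\kappa=Ch/R^2$ and $|p|\le Ch/R$, gives
$\Delta\Pi\ge0$ in the limit. The argument from below is the same. So $f$ is
harmonic in the viscosity sense, and hence harmonic. Therefore
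$|f(z)-\langle\nabla f(0),z\rangle|\le C_d|z|^2$ for $|z|\le1/8$, and
\[
h(0,\eta R)\le(C_d\eta^2+o(1))h .
\]
For $\eta\le\min(1/8,1/(4C_d))$ this is a contradiction.
\end{proof}

{\sc Proof of Theorem \ref{rigid}.} Translate so that $0\in\Sigma$. By
Lemmas \ref{blow} and \ref{improve}, for all large $R$ we have
$h(0,\eta R)\le\frac\eta2\max(h(0,R),H)$. Iterating from the radius
$\eta^{-k}R$ gives $h(0,R)\le\max(2^{-k}\eps R,H)$ for every $k$. So
$h(0,R)\le H$. Letting $R\to\infty$ and rotating, we may suppose that
\begin{equation}\label{slab}
E^+\subset\{x_d\ge-H\},\qquad E^-\subset\{x_d\le H\}.
\end{equation}

Fix $v$ with $v_d>0$. By (\ref{slab}), $E^++sv\subset E^+$ for large $s$.
Let $s_0\ge0$ be the least number such that this holds for all $s\ge s_0$,
and suppose that $s_0>0$. The Lipschitz function $w(x)=\gamma_x(E^+)-1/2$
satisfies $E^+=\{w\ge0\}$ and
\[
w(x+s_0v)-w(x)=\gamma_x\bigl((E^+-s_0v)\setminus E^+\bigr).
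\]
This quantity is bounded away from zero on $\{|x_d|\le H\}$. Otherwise, for
some points $x_n$ of that slab,
$\chi(x_n+s_0v+\cdot)-\chi(x_n+\cdot)\to0$ in $L^1_{\rm loc}$. The same
would then hold with any multiple $ks_0v$, contrary to (\ref{slab}).

It follows that $x+sv\in E^+$ for all $x\in E^+$ in the slab and all $s>0$
close enough to $s_0$. For $x_d>H$ this is clear. This contradicts the choice
of $s_0$, so $s_0=0$. Since $v$ was arbitrary, $E^+$ is a halfspace.

Thus $\{u\ge t\}$ is a halfspace for every value $t$ of $u$. These
halfspaces are nested, so they have a common normal, and the theorem
follows. \hfill$\Box$

\medskip

We turn to Theorem \ref{graph}. For $x=(x^1,x^2)\in\R^4\times\R^4$ put
\[
r=|x|,\qquad c=\frac{|x^1|^2-|x^2|^2}{r^2},\qquad
\Omega=\{c>0\},\qquad\sigma x=(x^2,x^1).
\]
For a Borel function $F$ on $\R^8$ let $\Lambda_F(x,t)=\E G(F(x+Z)-t)$. Up to
the additive constant $1/2$, this is the Gaussian convolution in $\R^9$ of
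the indicator of the subgraph of $F$. So it is real analytic, and Lipschitz
with an absolute constant. Also $\partial_t\Lambda_F<0$. Let $\cT F(x)$ be
its unique zero in $t$. Then $\cT F$ is real analytic, $\cT$ is monotone and
commutes with adding constants, and (\ref{eqF}) says that $\cT F=F$.

Call $F$ \emph{admissible} if it depends only on $(|x^1|,|x^2|)$, satisfies
$F\circ\sigma=-F$, and is non-negative on $\Omega$. We write $[f]$ for the
admissible function that equals $f$ on $\Omega$. For admissible $F$ and
$s\ge0$ we have $[F+s]\le F+s$ everywhere, and therefore
\begin{equation}\label{shift}
\cT[F+s]\le\cT F+s .
\end{equation}

\begin{lem}\label{odd}
The map $\cT$ preserves admissibility. If $F_1,F_2$ are admissible and
$F_1\le F_2$ on $\Omega$, then $\cT F_1\le\cT F_2$ on $\Omega$.
\end{lem}

\begin{proof}
The symmetries are clearly preserved. Averaging $\gamma(y-x)$ over rotations
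of the two factors gives
\[
k(x,y)=(2\pi)^{-4}e^{-(|x|^2+|y|^2)/2}\,J(|x^1||y^1|)\,J(|x^2||y^2|),
\]
where $J(s)$ is the mean of $e^{s\omega_1}$ over $\omega\in S^3$. The power
series of $J$ has non-negative coefficients, so $\log J(e^s)$ is convex. It
follows that $k(x,y)\ge k(x,\sigma y)$ for $x,y\in\Omega$. For admissible
$F$,
\[
\Lambda_F(x,t)=\int_\Omega
\bigl\{k(x,y)G(F(y)-t)-k(x,\sigma y)G(F(y)+t)\bigr\}\,dy .
\]
For $x\in\Omega$ and $t\ge0$ the integrand is non-decreasing in $F(y)\ge0$,
because $G'(F-t)\ge G'(F+t)$. Comparison with the zero function at $t=0$
gives $\cT F\ge0$ on $\Omega$. Then the choice $t=\cT F_1(x)$ proves the
last claim.
\end{proof}

Let $\mu=1/100$, $\tau=\mu/24$ and $\rho=r^{-\tau}$. Our barriers are the
admissible functions
\[
\un v=r^3c\,(1-\rho)_+,\qquad \ov v=r^3c\,(1+B)^6,\qquad
B=6(c^2+r^{-2\mu})^{1/24}+\rho ,
\]
with value $0$ at the origin. Clearly $\un v\le\ov v$ on $\Omega$. Write
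$D_r=r\partial_r$ and $D_c=c\partial_c$. For either barrier $v$, put
$k=D_r\log v$ and $p=D_c\log v$ on $\Omega$. For large $r$ we have
$2\le k\le4$ and $1\le p\le3/2$, and
\[
|\nabla v|^2=\Bigl(\frac v{rc}\Bigr)^2\bigl(k^2c^2+4p^2(1-c^2)\bigr).
\]
Both barriers are smooth for large $r$, also across $\{c=0\}$, and
\begin{equation}\label{symb}
br^2\le|\nabla v|\le Cr^2,\qquad
|D^iv|\le Cr^{3-i+i\mu}\quad(i=2,3,4).
\end{equation}

\begin{lem}\label{curv}
Let $H_v=\mathrm{div}(\nabla v/|\nabla v|)$. On $\Omega$, for all large $r$,
\[
H_{\un v}\ge b\,c\,r^{-1-\tau},\qquad H_{\ov v}\le-b\,c\,r^{-1-\tau}.
\]
\end{lem}

\begin{proof}
Write $|x^1|=r\cos\varphi$ and $|x^2|=r\sin\varphi$, so that
$c=\cos2\varphi$, and put $m=k/p$. Along a level curve of $v$ in this
quarter-plane, the derivative with respect to $\log r$ is $D_r-mD_c$. We
denote it by a dot. The curve makes an angle $\alpha$ with the radius, where
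$\tan\alpha=\dot\varphi=\frac m2\cot2\varphi$. Its curvature is
$(\dot\varphi+\dot\alpha)\cos\alpha/r$, and the six rotational curvatures
add up to $6(\sin\alpha-\cos\alpha\cot2\varphi)/r$. Hence
$rH_v=\cos\alpha\,(7\tan\alpha+\dot\alpha-6\cot2\varphi)$. Substituting for
$\alpha$, we get
\[
H_v=\frac{c\,S}{r\,(m^2c^2+4(1-c^2))^{3/2}},
\]
\[
S=4(1-c^2)\bigl[\dot m-(m-3)(m-4)\bigr]+c^2m^2(7m-16).
\]
It suffices to show that $S\ge b\rho$ for $\un v$, and $S\le-b\rho$ for
$\ov v$.

For $\un v$ we have $m=3+n$ with $n=\tau\rho/(1-\rho)$. The square bracket
equals $n(1-n-\tau/(1-\rho))\ge n/2$. So
$S\ge2n(1-c^2)+45c^2\ge2\tau\rho$.

For $\ov v$ put $\beta=6c^{1/12}$. Then
\[
B=\beta+\rho+6\rho^2\phi(cr^\mu),\qquad\phi(z)=(1+z^2)^{1/24}-z^{1/12}.
\]
All the functions $(z\partial_z)^i\phi$ are bounded on $(0,\infty)$. So the
last term of $B$ is $O(\rho^2)$, uniformly in $c$, and it remains so after
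applying $D_r$ and $D_c$. With $m=3-n$ we find
\[
n=\frac{6(3D_cB-D_rB)}{1+B+6D_cB}
=\frac{3\beta+12\tau\rho+O(\rho^2)}{2+3\beta+2\rho+O(\rho^2)} .
\]
For large $r$ this gives $0<n<1$. Hence $|\dot\beta|=m\beta/12\le\beta/4$,
and also $|\dot\rho|\le\rho/4$. The numerator and the denominator therefore
have logarithmic derivatives at most $1/4+o(1)$ in absolute value, and
$|\dot n|\le(1/2+o(1))n$. The square bracket equals $-\dot n-n(1+n)\le-n/3$,
so
\[
S\le-\tfrac43(1-c^2)n+c^2m^2(5-7n).
\]
If $\beta\ge3$, then $n\ge4/5$ for large $r$, and
$S\le-\frac{16}{15}(1-c^2)-\frac{12}5c^2\le-1$. If $\beta<3$, then
$c<2^{-12}$ and $45c^2\le c\le\beta/6$, while $n\ge\beta/4+\tau\rho/2$ for
large $r$. In this case $S\le-n+45c^2\le-\tau\rho/2$.
\end{proof}

The curvatures in Lemma \ref{curv} vanish on the cone $\{c=0\}$. To pass
from curvature to probability we need an error term that also vanishes
there.

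\begin{lem}\label{barrier}
There is $R_0\ge1$ such that for $x\in\Omega$ with $|x|\ge R_0$:
\begin{itemize}
\item[(i)] $\cT\un v(x)\ge\un v(x)$, provided that $\un v(x)\ge1$;
\item[(ii)] $\cT[\ov v+1](x)\le\ov v(x)+1$.
\end{itemize}
\end{lem}

\begin{proof}
Let $v$ be either barrier, $W=(1+|\nabla v|^2)^{1/2}$ and
$M_v=\mathrm{div}(\nabla v/W)$. We first show that
\begin{equation}\label{expand}
\bigl|\Lambda_v(x,v(x))-\tfrac12G'(0)M_v(x)\bigr|
\le C\,c\,r^{-2+12\mu}+Cr^{-10}.
\end{equation}
Fix a large $r$ and a unit vector $e\in\R^4$. By symmetry we may take
$x=(r\cos\varphi\,e,\,r\sin\varphi\,e)$ with $0\le\varphi\le\pi/4$. By
(\ref{symb}), the $\varphi$-derivatives of $\log W$ and of the unit vector
$(\nabla v,-1)/W\in\R^9$ are $O(r^{2\mu})$. Choose rotations $U_\varphi$ of
$\R^9$ that take $e_9$ to this vector, with
$|\partial_\varphi U_\varphi|\le Cr^{2\mu}$. For $z\in\R^9$, let $\hat z$
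consist of the first eight coordinates of $U_\varphi z$, and put
\[
f(z)=\frac{v(x+\hat z)-v(x)-\langle\nabla v(x),\hat z\rangle}{W(x)},\qquad
f_2(z)=\frac{D^2v(x)(\hat z,\hat z)}{2W(x)} .
\]
For a standard normal $Y=(Y',Y_9)$ in $\R^9$ we have
\[
\Lambda_v(x,v(x))=\Prob\bigl(Y_9+f(Y)>0\bigr)-\tfrac12,\qquad
\E f_2(Y',0)=\tfrac12M_v(x).
\]
Since $|\partial_\varphi x|=r$, Taylor's formula with integral remainder and
(\ref{symb}) give, for $|z|\le2r^\mu$,
\[
|f|+|\nabla f|+|\partial_\varphi f|+|\partial_\varphi\nabla f|
\le Cr^{-1+6\mu},\qquad
|\partial_\varphi(f-f_2)|\le Cr^{-2+8\mu}.
\]
On the cylinder $|z'|,|z_9|\le r^\mu$, the inequality $z_9+f(z)>0$ is
therefore equivalent to $z_9>-s(z')$, where $s=f(z',-s)=O(r^{-1+6\mu})$.
Differentiating this equation, we obtain
\[
\partial_\varphi s=\frac{\partial_\varphi f}{1+\partial_9f}(z',-s)
=\partial_\varphi f_2(z',0)+O(r^{-2+12\mu}).
\]
As $G'(s)=G'(0)+O(s^2)$, the quantity
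\[
\E\bigl[G(s(Y'))-G'(0)f_2(Y',0)\,;\,|Y'|\le r^\mu\bigr]
\]
has $\varphi$-derivative $O(r^{-2+12\mu})$. It differs from
$\Lambda_v(x,v(x))-\frac12G'(0)M_v(x)$ by Gaussian tails, which are
$O(r^{-10})$. At $\varphi=\pi/4$ both $\Lambda_v(x,v(x))$ and $M_v(x)$
vanish, because $\sigma x=x$ and $v\circ\sigma=-v$. Since
$\pi/4-\varphi\le c$, integration in $\varphi$ proves (\ref{expand}).

Next, $M_v=H_v|\nabla v|/W+v_{\nu\nu}/W^3$, where $v_{\nu\nu}$ is the second
derivative in the direction of $\nabla v$. It vanishes at $\varphi=\pi/4$,
and its $\varphi$-derivative is $O(r^{1+4\mu})$. So
$v_{\nu\nu}/W^3=O(cr^{-4})$. By Lemma \ref{curv} and (\ref{expand}), for
large $r$,
\begin{equation}\label{sign}
\begin{split}
\Lambda_{\un v}(x,\un v(x))&\ge b\,c\,r^{-1-\tau}-Cr^{-10},\\
\Lambda_{\ov v}(x,\ov v(x))&\le-b\,c\,r^{-1-\tau}+Cr^{-10}.
\end{split}
\end{equation}
If $\un v(x)\ge1$, then $c\ge r^{-3}$, and (i) follows.

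For (ii), put $\Delta=\ov v(x+Z)-\ov v(x)$. Then
\[
\Lambda_{[\ov v+1]}(x,\ov v(x)+1)=\Lambda_{\ov v}(x,\ov v(x))
-\E\bigl[G(\Delta)-G(\Delta-2)\,;\,x+Z\in\sigma\Omega\bigr].
\]
If $c\ge r^{-5}$, this is negative by (\ref{sign}). If $c<r^{-5}$, then $x$
is within $O(r^{-4})$ of the cone. Consider the points of
$\sigma\Omega\cap B_1(x)$ within distance $r^{-2}$ of the cone. They have
$\gamma_x$-measure at least $br^{-2}$, and on them $|\Delta|\le C$ by
(\ref{symb}). So the subtracted term is at least $br^{-2}$, while the first
term is at most $Cr^{-10}$. This proves (ii).
\end{proof}

{\sc Proof of Theorem \ref{graph}.} For $\lambda\ge\lambda_0=R_0^3$ let
$f_\lambda=[(\un v-\lambda)_+]$. We have $\cT f_\lambda\ge f_\lambda$ on
$\Omega$. Where $f_\lambda=0$, this follows from Lemma \ref{odd}. Where
$f_\lambda>0$, it follows from Lemma \ref{barrier}(i), since there $r>R_0$,
and since $f_\lambda\ge\un v-\lambda$ on all of $\R^8$.

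Fix $R_1>R_0$ with $\sup_{B_{R_1}}f_{\lambda_0}\ge1$, and let $R>R_1$. Define
$F_0=f_\lambda$, and let $F_{n+1}$ equal $\cT F_n$ on $B_R$ and $f_\lambda$
outside $B_R$. By Lemma \ref{odd}, the functions $F_n$ are admissible and
increase with $n$ on $\Omega$. By the same lemma and (\ref{shift}), each
$F_n(x)$ is $1$-Lipschitz in $\lambda$.

As $\lambda\to\infty$, the function $f_\lambda$ vanishes on larger and
larger balls. Hence, uniformly on $B_R$,
\[
\Lambda_{[f_\lambda+1/2]}(x,\tfrac12)\to-G(1)\,\gamma_x(\sigma\Omega)<0 .
\]
For large $\lambda$ we thus have $\cT[f_\lambda+\frac12]\le\frac12$ on
$B_R$, and by induction $F_n\le f_\lambda+\frac12$ on $\Omega$. By the
Lipschitz dependence, the limit $F^{R,\lambda}=\lim F_n$ is finite for every
$\lambda\ge\lambda_0$. By dominated convergence it satisfies
$\cT F^{R,\lambda}=F^{R,\lambda}$ on $B_R$.

The supremum of $F^{R,\lambda}$ over $B_{R_1}$ is continuous in $\lambda$. It
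is at least $1$ for $\lambda=\lambda_0$, and at most $1/2$ for large
$\lambda$. Choose $\lambda$ so that it equals $1$, and call the resulting
function $F^R$. For this $\lambda$ we have $F_n\le\ov v+1$ on $\Omega$, by
induction on $n$. Indeed, on $B_{R_1}$ we have $F_n\le1$, and outside $B_R$
we have $F_n=f_\lambda\le\ov v$. In between, the induction step is given by
Lemmas \ref{odd} and \ref{barrier}(ii). Hence
\begin{equation}\label{growth}
|F^R|\le|\ov v|+1\le C(1+|x|^3),
\end{equation}
with $C$ independent of $R$.

By (\ref{growth}), $-\partial_t\Lambda_{F^R}(x,t)$ is bounded away from zero
on compact sets, uniformly in $R$. So on each fixed ball the functions $F^R$
are uniformly Lipschitz for large $R$. A subsequence converges locally
uniformly, as $R\to\infty$, to an admissible function $F$ which satisfies
(\ref{growth}) and $\sup_{B_{R_1}}F=1$. By dominated convergence $\cT F=F$.
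Thus $F$ is real analytic and satisfies (\ref{eqF}). The only admissible
affine function is zero, so $F$ is not affine. \hfill$\Box$

\end{document}
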